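# The Area of the Convex Hull of Sampled Curves: an Elementary Proof of Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curves recorded by sensors are known at finitely many instants only, and a depth used to rank them must remain reliable after they are reconstructed. Staerman, Mozharovskyi and Clémençon (2020) introduced a functional depth based on the area of the convex hull. Their main theorem states that its empirical version, computed from linearly interpolated curves, is strongly consistent for every distribution. We give a short, self-contained proof. The bias is bounded by slicing convex hulls vertically, and the fluctuation by a fourth moment. The Hausdorff metric, weak convergence and the strong law for $U$-statistics are no longer needed. The same argument covers fully observed curves, treats a degenerate case that the original proof misses, and gives a finite-sample error bound.

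## 1 Introduction

When a complex system is monitored, each observation is often a whole curve, and one wishes to single out the atypical ones. A *statistical depth* (Tukey, 1975) does so by scoring the centrality of each observation. Functional depths have been built by integrating univariate depths (Fraiman and Muniz, 2001) and from the bands that sample curves delimit (López-Pintado and Romo, 2009). The *area of the convex hull* (ACH) depth of Staerman et al. (2020) measures how much a curve enlarges the convex hull of a few random curves.

In practice, both the number of curves and the number of observation times are finite, and a consistency theorem must account for both. Nagy et al. (2016) approach this question through the weak convergence of empirical measures of reconstructed curves. See also Nagy and Ferraty (2019) for noisy observations and Wynne and Nagy (2021) for kernel-based depths. Staerman et al. (2020) take the weak convergence route in their Theorem 3.2, and we know of no other proof of that result.

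The purpose of this paper is to prove it directly, together with their Theorem 3.1 on fully observed curves. The tools are classical: Cavalieri's principle, Hoeffding's (1963, Section 5) averaging over disjoint blocks, and Cantelli's fourth-moment proof of the strong law. Our contribution is to show that they suffice. The steps taken from Hoeffding and Cantelli are proved in full.

Section 2 sets out the framework and reviews the original argument. Section 3 states the results and Section 4 concludes. The entire proof of the theorem is Section A of the Supplementary Material.

## 2 Background and Preliminaries

Throughout, $\mathcal C$ is the space of continuous real functions on $[0,1]$ with the sup norm, $P$ is any Borel probability measure on $\mathcal C$, and $X_1,X_2,\dots$ are independent with law $P$. For a batch of curves $\mathbf f=(f_1,\dots,f_J)\in\mathcal C^J$, we write

$$\|\mathbf f\|=\max_j\|f_j\|_\infty,\qquad w(\mathbf f,\delta)=\max_j\sup_{|s-t|\le\delta}|f_j(s)-f_j(t)|.$$

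### 2.1 The ACH Depth

Let $K(\mathbf f)\subset[0,1]\times\mathbb R$ be the convex hull of the union of the graphs of the $f_j$, and let $A(\mathbf f)$ be the area of this compact set. A planar convex set of area zero contains no proper triangle, so it lies in a line. Hence $A(\mathbf f)=0$ exactly when all the $f_j$ equal the same affine function.

For $x\in\mathcal C$, set

$$h_x(\mathbf f)=\frac{A(\mathbf f)}{A(\mathbf f,x)}\in[0,1],$$

where $(\mathbf f,x)$ is the batch with $x$ appended. The original definition leaves $0/0$ unspecified. We give it an arbitrary fixed value $c\in[0,1]$, and all the results hold for every choice.

**Definition 2.1** (Staerman et al., 2020). *For $n\ge J\ge1$, the ACH depth of degree $J$ and its empirical version are*

$$D_J(x,P)=\mathbb E\,h_x(X_1,\dots,X_J),\qquad D_{J,n}(x)=\binom nJ^{-1}\sum_{I}h_x(X_I).$$

*Here $I$ runs over the $J$-element subsets of $\{1,\dots,n\}$, and $X_I=(X_i)_{i\in I}$ is listed by increasing index.*

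**Sampled curves.** At stage $n$, each curve $X_i$ with $i\le n$ is observed on its own deterministic grid $0=t^{(i)}_1<\dots<t^{(i)}_{p_i}=1$, and $X_i'$ denotes its linear interpolant. The mesh is

$$\delta_n=\max_{i\le n}\ \max_{1\le k<p_i}\big(t^{(i)}_{k+1}-t^{(i)}_k\big).$$

The grids depend on $n$, as they must if $\delta_n$ is to tend to zero, and they need not be nested. Replacing each $X_i$ by $X_i'$ in $D_{J,n}$ defines $D'_{J,n}$. The averages of these three depths over the degrees $1,\dots,J$ are denoted by $\bar D_J$, $\bar D_{J,n}$ and $\bar D'_{J,n}$.

### 2.2 The Original Argument

For fully observed curves, Staerman et al. (2020) apply the strong law for $U$-statistics (Hoeffding, 1961). For sampled curves, their argument has four stages.

1. A lemma shows that the band delimited by a batch is continuous for the Hausdorff metric.
2. Theorems of convex geometry give the Hausdorff continuity of the convex hull and of the area.
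3. The portmanteau theorem and the weak convergence of product measures give the continuity of $P\mapsto D_J(x,P)$.
4. Theorem 3 of Nagy et al. (2016) is invoked to handle the discrete observations.

None of these stages is used below. Avoiding the third also closes a small gap. Continuity in $P$ can fail when $x$ is affine and is an atom of $P$, whatever the value of $c$ (Section B.1), although consistency still holds there.

## 3 Consistency of the ACH Depth of (Sampled) Curves

### 3.1 Main Properties of the Area

Interpolation errors will be measured by

$$r_\delta(\mathbf f)=\begin{cases}\min\{1,\ 4w(\mathbf f,\delta)/A(\mathbf f)\}&\text{if }A(\mathbf f)>0,\\ 0&\text{if }A(\mathbf f)=0.\end{cases}$$

By uniform continuity, $r_\delta(\mathbf f)\to0$ as $\delta\to0$, for every $\mathbf f$. The next result contains all the geometry we need.

**Proposition 3.1.** *Let $J\ge1$, $\mathbf f,\mathbf g\in\mathcal C^J$ and $x\in\mathcal C$. Then*

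$$|A(\mathbf f)-A(\mathbf g)|\le2\|\mathbf f-\mathbf g\|,\tag{1}$$

$$A(\mathbf f,x)\,|h_x(\mathbf f)-h_x(\mathbf g)|\le4\|\mathbf f-\mathbf g\|.\tag{2}$$

*If $\mathbf f'$ is obtained by linearly interpolating each $f_j$ on its own grid of mesh at most $\delta$, then*

$$|h_x(\mathbf f)-h_x(\mathbf f')|\le r_\delta(\mathbf f).\tag{3}$$

In particular, $A$ is continuous. So are $w(\cdot,\delta)$ and interpolation on a fixed grid. Hence $h_x$, $r_\delta$ and the estimators above are measurable.

### 3.2 Statistical Guarantees

The following statement comprises Theorems 3.1 and 3.2 of Staerman et al. (2020) and adds an error bound.

**Theorem 3.1.** *Let $J\ge1$, let $P$ be any distribution on $\mathcal C$, and let $x\in\mathcal C$. If $\delta_n\to0$, then almost surely*

$$D'_{J,n}(x)\to D_J(x,P)\qquad\text{and}\qquad\bar D'_{J,n}(x)\to\bar D_J(x,P).$$

*The estimators $D_{J,n}(x)$ and $\bar D_{J,n}(x)$ converge almost surely to the same respective limits. Moreover, for all $n\ge J$ and all grids,*

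$$\big\|D'_{J,n}(x)-D_J(x,P)\big\|_{L^4}\le\frac{3^{1/4}}{\sqrt{\lfloor n/J\rfloor}}+\mathbb E\,r_{\delta_n}(X_1,\dots,X_J).\tag{4}$$

As in the original statements, $x$ is fixed before the exceptional null set. The same estimates show that one null set serves for all $x$, and that the convergence is even uniform. This complement plays no part in the proof of the theorem.

**Proposition 3.2.** *If $\delta_n\to0$, then almost surely the four convergences of Theorem 3.1 hold uniformly over $x\in\mathcal C$.*

## 4 Conclusion

The consistency of the ACH depth follows from two elementary facts. Moving curves by at most $\varepsilon$ changes the area of their convex hull by at most $2\varepsilon$. An average of bounded terms over the $J$-element subsets of an independent sample has a fourth central moment of order $n^{-2}$. The second fact does not require identically distributed terms, so the grids may change freely from curve to curve and from one sample size to the next.

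---

# Supplementary Material

Section A is the complete proof of Theorem 3.1. Section B contains the counter-example announced in Section 2.2 and the proof of Proposition 3.2.

## A Technical Proofs

### A.1 Proof of Proposition 3.1

**Inequality (1).** Let $\varepsilon=\|\mathbf f-\mathbf g\|$. The set $K(\mathbf g)+(\{0\}\times[-\varepsilon,\varepsilon])$ is convex and contains the graph of every $f_j$, so it contains $K(\mathbf f)$. Its vertical section at each $t\in[0,1]$ is that of $K(\mathbf g)$, an interval, lengthened by $2\varepsilon$. Integrating over $t$ gives $A(\mathbf f)\le A(\mathbf g)+2\varepsilon$. Now exchange $\mathbf f$ and $\mathbf g$.

**Inequality (2).** The identity $A(\cdot)=h_x(\cdot)A(\cdot,x)$ holds even in the case $0/0$. Therefore

$$A(\mathbf f,x)\big(h_x(\mathbf f)-h_x(\mathbf g)\big)=\big[A(\mathbf f)-A(\mathbf g)\big]+h_x(\mathbf g)\big[A(\mathbf g,x)-A(\mathbf f,x)\big].$$

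By (1), applied to batches of sizes $J$ and $J+1$, each bracket is at most $2\varepsilon$ in absolute value. Since $0\le h_x\le1$, (2) follows.

**Inequality (3).** Each $f_j'(t)$ is a convex combination of values of $f_j$ at points within $\delta$ of $t$, so $\|\mathbf f-\mathbf f'\|\le w(\mathbf f,\delta)$. If $A(\mathbf f)>0$, then (3) follows from (2), because $A(\mathbf f,x)\ge A(\mathbf f)$ and $0\le h_x\le 1$. If $A(\mathbf f)=0$, the $f_j$ are affine, so $\mathbf f'=\mathbf f$. ∎

### A.2 Proof of Theorem 3.1

**Bias.** Every $X_I$ has the law of $(X_1,\dots,X_J)$. Apply (3) to $X_I$, take expectations and average over $I$:

$$\big|\mathbb E D'_{J,n}(x)-D_J(x,P)\big|\le\mathbb E\,r_{\delta_n}(X_1,\dots,X_J).\tag{5}$$

If $\delta_n\to0$, the right side tends to $0$ by dominated convergence.

**Fluctuation.** Each $h_x(X_I')$ is a $[0,1]$-valued function of $X_I$. By Lemma A.1 below, $D'_{J,n}(x)-\mathbb ED'_{J,n}(x)\to0$ almost surely.

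Hence $D'_{J,n}(x)\to D_J(x,P)$ almost surely. The lemma applies equally to $D_{J,n}(x)$, which has no bias. Averaging over the degrees $1,\dots,J$ gives the other two limits. Finally, (4) follows from (5), the moment bound of the lemma and the triangle inequality in $L^4$. ∎

### A.3 Technical Requirement

**Lemma A.1.** *For each $n\ge J$ and each $J$-element set $I\subset\{1,\dots,n\}$, let $Y_{n,I}$ be a measurable $[0,1]$-valued function of $X_I$. Let $U_n$ be the average of the $Y_{n,I}$ over $I$. Then*

$$\mathbb E(U_n-\mathbb EU_n)^4\le\frac3{\lfloor n/J\rfloor^2},$$

*and $U_n-\mathbb EU_n\to0$ almost surely.*

**Proof.** Fix $n$, and put $m=\lfloor n/J\rfloor$ and $Z_I=Y_{n,I}-\mathbb EY_{n,I}$. For pairwise disjoint $J$-element sets $I_1,\dots,I_m\subset\{1,\dots,n\}$, let

$$V=\frac1m\,(Z_{I_1}+\dots+Z_{I_m}).$$

The summands are independent, centered and bounded by $1$ in absolute value. When the fourth power of their sum is expanded, a term has mean zero unless its four indices split into two pairs of equal indices. There are at most $3m^2$ such terms, so $\mathbb EV^4\le3/m^2$.

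Over all choices of $(I_1,\dots,I_m)$, every $J$-element set appears equally often, so the average of the variables $V$ is $U_n-\mathbb EU_n$. The convexity of $u\mapsto u^4$ gives the stated bound.

This bound is summable in $n$. Thus $\sum_n(U_n-\mathbb EU_n)^4$ has finite mean and is finite almost surely, so its terms tend to $0$. ∎

## B Additional Results

### B.1 Counter-example to Continuity in $P$

Take $x\equiv0$. Let $P_k$ be the point mass at the constant curve $1/k$, and let $Q_k$ be the point mass at the curve $t\mapsto t(1-t)/k$. Both sequences converge weakly to the point mass at $x$.

The hull of the constant curve has area $0$, which becomes $1/k$ when $x$ is added. The hull of the parabola has positive area and already contains the graph of $x$. Hence

$$D_J(x,P_k)=0\qquad\text{and}\qquad D_J(x,Q_k)=1$$

for all $J$ and $k$. No value of $0/0$ makes $D_J(x,\cdot)$ continuous.

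### B.2 Proof of Proposition 3.2

We adapt the usual partition argument for equicontinuous classes (Ranga Rao, 1962). See Gijbels and Nagy (2015) for related uniform results on other functional depths.

It suffices to treat $D_{J,n}$ and $D'_{J,n}$. Put $Q=P^{\otimes J}$. For a Borel function $\varphi:\mathcal C^J\to[0,1]$, let $U_n(\varphi)$ be the average of the $\varphi(X_I)$, whose mean is $\int\varphi\,dQ$. By (3), Lemma A.1 and dominated convergence, almost surely

$$\sup_x|D'_{J,n}(x)-D_{J,n}(x)|\le U_n(r_{\delta_n})\to0.$$

It remains to consider $D_{J,n}(x)=U_n(h_x)$.

For any countable Borel partition $(S_k)$ of $\mathcal C^J$, almost surely

$$\sum_k\big|U_n(\mathbf 1_{S_k})-Q(S_k)\big|=2\sum_k\big(Q(S_k)-U_n(\mathbf 1_{S_k})\big)_+\to0.\tag{6}$$

This is Scheffé's (1947) argument. Both families of weights sum to $1$, and the $k$-th term on the right is at most $Q(S_k)$ and tends to $0$ by Lemma A.1.

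**The case $c=0$.** Fix $\varepsilon>0$. If $A(\mathbf f)>0$, then by (2) every $h_x$ oscillates by at most $\varepsilon$ on the open ball with center $\mathbf f$ and radius $\varepsilon A(\mathbf f)/8$. By separability, countably many such balls cover $\{A>0\}$. On $\{A=0\}$, every $h_x$ vanishes.

We thus obtain a countable Borel partition $(S_k)$, independent of $x$, on whose cells every $h_x$ oscillates by at most $\varepsilon$. Replacing $h_x$ by its infimum on each cell gives

$$\sup_x|D_{J,n}(x)-D_J(x,P)|\le2\varepsilon+\sum_k\big|U_n(\mathbf 1_{S_k})-Q(S_k)\big|.$$

Apply (6) for $\varepsilon=1,\tfrac12,\tfrac13,\dots$ to conclude.

**General $c$.** Let $E_x=\{(x,\dots,x)\}\subset\mathcal C^J$. Changing the convention from $0$ to $c$ adds $c\,\mathbf 1_{E_x}$ to $h_x$ if $x$ is affine, and changes nothing otherwise. It is therefore enough to show that, almost surely,

$$\sup_x\big|U_n(\mathbf 1_{E_x})-Q(E_x)\big|\to0.$$

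Let $T$ be the countable set of atoms of $P$. For the supremum over $x\in T$, apply (6) to the partition formed by the sets $E_x$, $x\in T$, and the complement of their union.

For $i\ne j$, Fubini's theorem gives

$$\mathbb P(X_i=X_j\notin T)=\int_{\mathcal C\setminus T}P(\{y\})\,dP(y)=0.$$

So, almost surely, no curve outside $T$ occurs twice in the sample. On that event, $U_n(\mathbf 1_{E_x})\le1/n$ and $Q(E_x)=0$ for all $x\notin T$. ∎
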